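\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,mathtools,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newenvironment{restated}[1]{\par\medskip\noindent\textbf{#1 (restated).}\ \itshape\ignorespaces}{\par\medskip}

\newcommand{\NB}{\mathsf{NB}}
\newcommand{\LRW}{\mathsf{LRW}}
\newcommand{\ediv}{\epsilon^*_{\mathrm{div}}}
\newcommand{\ebdd}{\epsilon^*_{\mathrm{bdd}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\newcommand{\StmtMain}{%
Let $k\ge1$, $L>3k$, $p\in(0,1)$ and
\[
1-\cos\frac{\pi k}{2(L-2k)}\ <\ \epsilon\ <\ 1 .
\]
Let $\mathcal C$ use a rule of $\mathcal P_0(k)$ in every round, possibly a different one each time. Then $\mathcal C$ has a prover
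sequence from $\delta_o$ that is admissible at level $\epsilon$, has every round defined and satisfies $\sup_t|K_t|\le M$, where
$M<\infty$ depends only on $k$, $L$ and $\epsilon$. If $L\ge10k$, this covers every $\epsilon\in[2k^2/L^2,1)$, and so
$\ediv(\mathcal C)\le\ebdd(\mathcal C)\le2k^2/L^2$.}

\newcommand{\StmtCriterion}{%
Let a curriculum of range $k$ be $\lambda$-persistent with constants $b$ and $c$. For every $\epsilon\in(1-\lambda,1)$ it has a prover
sequence from $\delta_o$ that is admissible at level $\epsilon$, has every round defined and keeps $|K_t|$ below a constant that depends
only on $k$, $b$, $c$, $\lambda$ and $\epsilon$.}

\title{Why Does Memoryless Self-Play Stall?\\ A Short Proof by Greedy Forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the theorem-graph model of self-play, a prover that is allowed a small training error may use it to keep its knowledge from growing.
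\citet{jiang2026} proved that, on the $3$-regular tree with each edge stretched to length $L$, error $6\cdot10^{31}k^5/L^2$ suffices
against every memoryless curriculum with anonymous views of radius $k$. That proof controls a conditioned Markov chain through a weak
Harnack inequality, a renewal decomposition and a series of first-passage estimates. We give an elementary proof that needs none of them.
Our prover cuts the tree into bounded cells and keeps as few as it can. In every round, either its knowledge becomes small or the filter
rejects a fixed share of the proposals, and one cosine inequality limits how often the second outcome can occur in a row. The argument
lowers the bound to $2k^2/L^2$ and allows the curriculum to change between rounds, which answers a question of Jiang. It also recovers the
tolerance $1-2^{-1/L}$ of the non-backtracking curriculum and determines that of the lazy random walk exactly.
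\end{abstract}

\noindent\textbf{Keywords:} self-play, curriculum learning, forgetting, shifting technique

\section{Introduction}\label{sec:intro}

A self-play theorem prover such as STP \citep{dong2025stp} learns from problems that it has posed for itself. \citet{chenli2026} describe
this loop by a graph of problems. A curriculum moves each training problem to a nearby one, a filter discards the proposals that the prover
rarely solves, and the prover is retrained on the rest up to an error $\epsilon$. They show that a random-walk curriculum on a
well-connected graph forces the set of solved problems to grow exponentially when $\epsilon$ is small.

\citet{jiang2026} studied how large $\epsilon$ may be on the subdivided tree $T_3^{(L)}$ and found that the answer depends on memory. A
curriculum that never steps back tolerates error of order $1/L$, whereas no curriculum in the class $\mathcal P_0(k)$ of memoryless rules
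with anonymous views of radius $k$ tolerates more than $O(k^5/L^2)$. The second statement is the main theorem of that paper and accounts for
most of its technical work. The stalling prover there returns periodically to a fixed ball, so one has to show that the training
distribution never has much mass outside this ball at those moments. This calls for estimates that are uniform in time and in the rule.
\begin{center}
\begin{minipage}{0.88\linewidth}
\centering\itshape
Can every memoryless local curriculum be stalled without estimating where its training distribution goes?
\end{minipage}
\end{center}
It can, if the prover picks what to forget after looking at the training distribution. The error constraint then holds by construction.
Whenever the prover fails to make its knowledge small, it can make the filter reject almost an $\epsilon$ fraction of the proposals, far
from a small region that it protects. Renormalisation multiplies the mass of that region by almost $1/(1-\epsilon)$, while a memoryless
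curriculum drains it only at rate $O(k^2/L^2)$. Mass cannot exceed $1$, so after boundedly many rounds the knowledge is small again.

This paper makes three contributions (Table~\ref{tab:main}). First, it proves Jiang's theorem by the argument just described, with $2k^2$ in
place of $6\cdot10^{31}k^5$ (Theorem~\ref{thm:main}). Appendix~\ref{app:main} contains the whole proof, which uses no outside result.
Second, the proof does not need the rule to be the same in every round, and this settles the second question in the conclusion of
\citet{jiang2026}. Third, the same prover attains the exact threshold against the lazy random walk $\LRW$ and the non-backtracking
curriculum $\NB$, so one construction supplies every stall in the memory separation (Corollary~\ref{cor:sep}).

\begin{table}[t]
\caption{\textbf{Old and new bounds on $T_3^{(L)}$.} All runs start from $\delta_o$, and $\alpha=\arcsin\frac13$.}
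\label{tab:main}
\centering\small\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Curriculum & \citet{jiang2026} & This paper\\
\midrule
Any rule of $\mathcal P_0(k)$ & $\ebdd\le6\cdot10^{31}k^5/L^2$, $L\ge10^5k$ & $\ebdd\le2k^2/L^2$, $L\ge10k$\\
Rules varying with $t$ & open & $\ebdd\le2k^2/L^2$, $L\ge10k$\\
$\LRW$ & $\ediv,\ebdd=\Theta(L^{-2})$ & $\epsilon^*=\sin^2(\alpha/(2L))$\\
$\NB$ & $\epsilon^*=1-2^{-1/L}$ & the same value\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}\label{sec:related}

\paragraph{Growth and stalling in self-play.}
The model is due to \citet{chenli2026}, and our growth bounds adapt their counting argument. The tolerances, the class $\mathcal P_0(k)$
and the separation are due to \citet{jiang2026}, whose Appendices~D and~E give the only earlier proof of the uniform bound that we know. We
keep three ingredients of that paper: the profile with values $p$, $p/2$ and $0$, the observation that an anonymous rule steps symmetrically
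along an arm, and the cosine subsolution of its Appendix~D.3, which we reprove in a simpler form and centre at any branch vertex. The closest
precursor of our prover is the stall of $\NB$ in its Appendix~F, which thins a uniform frontier whenever the frontier is large.

\paragraph{Cutting a graph into bounded cells.}
Cutting at every $\ell$-th level and averaging over the offset is the shifting technique of \citet{hochbaum1985} and \citet{baker1994}. The
property of trees that it yields, a partition into bounded cells whose boundaries carry little of a given measure, is studied in general as
metric sparsification \citep{chen2008} and weighted hyperfiniteness \citep{elek2011}. We prove the case that we use.

\paragraph{Spectra of subdivided trees.}
The computation for $\LRW$ rests on two classical ideas: the spectral radius $2\sqrt2/3$ of the $3$-regular tree \citep{kesten1959}, and the
extension of eigenfunctions along edges by sines \citep[see][]{cattaneo1997}. The uniform bound uses neither.

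\section{Model and preliminaries}\label{sec:model}

We work in the setting of \citet{jiang2026}, without replay. The graph $T_3^{(L)}=(V,E)$ arises from the $3$-regular tree by turning each
edge into a path of $L$ edges, called an arm. The vertices of degree $3$ are the branch vertices, and one of them is the root $o$. We write
$|x|=\dist(o,x)$ for the level of $x$, $S_r$ for the set of vertices of level $r$, and $B(A,r)$ for the set of vertices within distance $r$ of
a vertex or set $A$. Degrees are at most $3$, so $|B(A,r)|\le4^r|A|$. For a distribution $D$ and a function $h$ we put
$D(h)=\sum_xD(x)h(x)$.

Fix $p\in(0,1)$. The prover of round $t$ is a profile $s_t:V\to[0,1]$ of pass rates, and its knowledge is $K_t=\{x:s_t(x)\ge p\}$. A
curriculum of range $k$ specifies, for each $t$ and $x$, a proposal law $C_t(x,\cdot)$ on $B(x,k)$ that depends on the prover only through the
restriction of $s_t$ to $B(x,k)$. Its flat kernel $P_t$ is the value of $C_t$ when $s_t\equiv p$. The training distributions start from
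$D_0=\delta_o$ and evolve by
\begin{equation}\label{eq:update}
D_{t+1}(y)=\frac1{Z_t}\sum_xD_t(x)\,C_t(x,y)\,\mathbf 1[s_t(y)\ge p/2],
\end{equation}
where the normaliser $Z_t$ is the probability that a proposal is kept. Round $t$ is defined if $Z_t>0$.

\begin{definition}[Admissibility and tolerances]\label{def:adm}
A prover sequence $(s_t)$ is admissible at level $\epsilon\in[0,1)$ if in every round (i) the values of $s_t$ at adjacent vertices differ by at
most $p/2$, and (ii) $D_t(K_t)\ge1-\epsilon$. For a curriculum $\mathcal C$, let $\ediv(\mathcal C)$ be the supremum of the levels at which
$|K_t|\to\infty$ for all admissible sequences, and let $\ebdd(\mathcal C)$ be the infimum of the levels at which $\sup_t|K_t|<\infty$ for at
least one.
\end{definition}

Raising $\epsilon$ only weakens (ii), so $\ediv\le\ebdd$. Their common value, when they agree, is $\epsilon^*$. Since $s_0,\dots,s_{t-1}$
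determine $D_t$, a prover sequence may be defined recursively by choosing $s_t$ in terms of $D_0,\dots,D_t$.

\begin{definition}[Memoryless local rules]\label{def:P0}
The view of $x$ under a profile $s$ is the graph induced on $B(x,k)$, rooted at $x$ and labelled by $s$. A rule of $\mathcal P_0(k)$ maps each
view to a law on its vertices, in such a way that every isomorphism of rooted labelled views carries the law of the first view to the law of
the second. A curriculum uses the rule in round $t$ if each $C_t(x,\cdot)$ is the law assigned to the view of $x$ under $s_t$. We write
$\mathcal C\in\mathcal P_0(k)$ if $\mathcal C$ uses one such rule in all rounds.
\end{definition}

\paragraph{Two examples.} The lazy random walk $\LRW\in\mathcal P_0(k)$ stays put with probability $1/2$ and otherwise moves to a uniform
neighbour. The curriculum $\NB$ remembers the vertex from which a sample came and moves to a uniformly chosen other neighbour. From $o$ the
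remembered vertex is always the parent, so $\NB$ has the same training distributions as the range-$1$ curriculum whose kernel $O$ moves to a
uniform child. We identify the two.

\medskip
The theorem to be reproved is the following.

\setcounter{theorem}{-1}
\begin{theorem}[\citealp{jiang2026}, Theorem~2]\label{thm:jiang}
Suppose that $k\ge1$, $L\ge10^5k$, $p\in(0,1)$ and $6\cdot10^{31}k^5/L^2\le\epsilon<1$. Then every $\mathcal C\in\mathcal P_0(k)$ has a prover
sequence from $\delta_o$ that is admissible at level $\epsilon$, has every round defined and satisfies $\sup_t|K_t|<\infty$.
\end{theorem}

\section{Main results}\label{sec:results}

\subsection{Memoryless curricula}

\begin{theorem}[Uniform bound]\label{thm:main}\StmtMain\end{theorem}

Theorem~\ref{thm:main} contains Theorem~\ref{thm:jiang}, and its bound $M$ on the knowledge is common to the whole class. The order $L^{-2}$
cannot be lowered, because $\LRW$ belongs to the class.

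\begin{theorem}[Exact tolerance of $\LRW$]\label{thm:lrw}
Let $\alpha=\arcsin\frac13$. For every $L\ge1$,
\[
\frac1{36L^2}\ <\ \ediv(\LRW)=\ebdd(\LRW)=\sin^2\frac{\alpha}{2L}\ <\ \frac1{34L^2}.
\]
\end{theorem}

\subsection{One stored parent}

The next two statements are Theorem~3 of \citet{jiang2026} and a sharper form of its Corollary~4.

\begin{theorem}[Exact tolerance of $\NB$]\label{thm:nb}
For every $L\ge1$, $\epsilon^*(\NB)=1-2^{-1/L}$. Every prover sequence for $\NB$ that is admissible at level $\epsilon$ has
$|K_t|\ge\frac32(1-\epsilon)\big(2^{1/L}(1-\epsilon)\big)^t$ for $t\ge1$.
\end{theorem}

\begin{corollary}[Separation]\label{cor:sep}
For every $L\ge1$, $17L\le\epsilon^*(\NB)/\epsilon^*(\LRW)\le25L$. If $L\ge10k$ and $\mathcal Q$ is any subclass of $\mathcal P_0(k)$ that
contains $\LRW$, then
\[
\frac{L}{4k^2}\ \le\ \frac{\epsilon^*(\NB)}{\sup_{\mathcal C\in\mathcal Q}\ebdd(\mathcal C)}\ \le\ 25L .
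\]
If also $L>4k^2$, the interval $[2k^2/L^2,\,1-2^{-1/L})$ is nonempty. At each level in it, all of $\mathcal P_0(k)$ can be stalled and $\NB$
forces exponential growth.
\end{corollary}

\subsection{What lets a prover stall}

All three stalls come from one criterion. It asks that a sample, wherever it starts, can be followed by test functions of bounded support
that retain a fraction $\lambda$ of their value in each round.

\begin{definition}[Persistence]\label{def:pers}
Let $\lambda\in(0,1]$, $b\ge1$ and $c>0$. A curriculum with flat kernels $P_t$ is $\lambda$-persistent with constants $b$ and $c$ if for every
$x\in V$ there are functions $h_0,h_1,\ldots:V\to[0,1]$, each supported on at most $b$ vertices, with
\[
h_0(x)\ge c\qquad\text{and}\qquad P_th_{n+1}\ge\lambda h_n\quad\text{for all }t,n\ge0 .
\]
\end{definition}

\begin{proposition}[Stall criterion]\label{prop:criterion}\StmtCriterion\end{proposition}

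For memoryless curricula all the $h_n$ are equal. They vary with $n$ only for $\NB$, where they travel along a ray.

\section{Technical overview}\label{sec:overview}

\paragraph{Turning error into rejection.} The prover pays for all mass outside $K_t$, but a sample is certain to be rejected only if it is
more than $k+1$ steps from $K_t$. Near the edge of $K_t$ the curriculum sees unequal pass rates and may behave arbitrarily. We avoid analysing
this behaviour by putting the edge where there is almost no mass. The shifting technique gives a partition into bounded cells with light
boundaries, and $K_t$ is a smallest union of cells that contains a protected set and has mass at least $1-\epsilon$. If this nearly exhausts
the error budget, nearly $\epsilon$ of the proposals are rejected. If it does not, every unprotected cell of $K_t$ is too heavy to drop, so
there are few of them (Lemma~\ref{lem:forget}).

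\paragraph{Rejection cannot last.} The prover protects a neighbourhood of the support of a test function $h$ with $P_th\ge\lambda h$. A round
that rejects a fraction $\beta>1-\lambda$ multiplies $D_t(h)$ by at least $\lambda/(1-\beta)>1$. As $D_t(h)\le1$, a round with small knowledge
must soon follow. After such a round the training distribution has bounded support, so some vertex has mass bounded below. The prover moves
$h$ to that vertex and starts afresh. Because of this restart, no estimate has to be carried across more than a bounded number of rounds.

\paragraph{Where anonymity enters.} It is used once, to show that steps along an arm are symmetric when the pass rates are constant. A cosine
bump of radius about $L$ then serves as $h$, with $1-\lambda=O(k^2/L^2)$, for all rules of $\mathcal P_0(k)$ simultaneously
(Lemma~\ref{lem:cos}).

\section{Conclusion}\label{sec:conclusion}

The limit on memoryless self-play in subdivided trees follows from an averaging argument, a minimal choice and a cosine inequality. Our prover
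is aperiodic in general and its knowledge may move through the tree. The prover of \citet{jiang2026} is periodic and stays in one ball whose
radius depends on the rule. Theorem~\ref{thm:jiang} asserts neither property, and we do not recover them.

We leave two questions open. Theorems~\ref{thm:main} and~\ref{thm:lrw} place the best stall threshold in $\mathcal P_0(k)$ between
$1/(36L^2)$ and $2k^2/L^2$, and we have not determined its dependence on $k$. We also do not know whether greedy forgetting can be carried
out by the conservative provers of \citet[Appendix~H]{jiang2026}, which cannot freely raise pass rates away from the training support.

\appendix

\section{Greedy forgetting: proofs of \texorpdfstring{Proposition~\ref{prop:criterion} and Theorem~\ref{thm:main}}{Proposition 5 and Theorem 1}}\label{app:main}

\begin{restated}{Theorem~\ref{thm:main}}\StmtMain\end{restated}

\paragraph{Roadmap.} Section~\ref{sec:round} chooses the knowledge of a single round. Section~\ref{sec:phases} repeats this choice and proves
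the stall criterion. Section~\ref{sec:cos} checks the criterion for $\mathcal P_0(k)$.

\subsection{One round}\label{sec:round}

\begin{lemma}[Small knowledge or large rejection]\label{lem:forget}
Let $k,u\ge1$ and $0<\beta<\epsilon<1$. There is a number $N\ge1$, depending only on these parameters, with the following property. For every
finitely supported distribution $D$ on $V$ and every set $U$ with $|U|\le u$, some set $K\supseteq U$ satisfies
\begin{enumerate}
\item[(a)] $D(K)\ge1-\epsilon$ and $|K|\le N\,|\supp D|$;
\item[(b)] $|K|\le N$ or $D(B(K,k+1))\le1-\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\eta=(\epsilon-\beta)/2$, $\ell=\lceil(2k+2)/\eta\rceil$ and $N=3^\ell(u+1/\eta)$.

\emph{Cells.} For a residue $j$ modulo $\ell$, cut all edges between levels $r$ and $r+1$ with $r\equiv j$, and call the resulting components
cells. A cell is a subtree that meets at most $\ell$ levels, so it has at most $3^\ell$ vertices. Call $x$ exposed if $B(x,k+1)$ meets more
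than one cell. The edges of this ball join levels $r$ and $r+1$ with $|x|-k-1\le r\le|x|+k$, so $x$ is exposed for at most $2k+2$ residues. By
averaging, we can fix $j$ so that the exposed vertices have $D$-mass at most $(2k+2)/\ell\le\eta$.

\emph{Minimal choice.} Let $K$ be a union of as few cells as possible subject to $K\supseteq U$ and $D(K)\ge1-\epsilon$. The cells that meet
$U\cup\supp D$ form such a union. Hence $|K|\le3^\ell(u+|\supp D|)\le N|\supp D|$, and (a) holds.

Suppose that $D(K)\ge1-\epsilon+\eta$. Then every cell of $K$ that misses $U$ has mass greater than $\eta$, since otherwise it could be
dropped. So $K$ has at most $u+1/\eta$ cells, and $|K|\le N$.

Suppose instead that $D(K)<1-\epsilon+\eta$. Every vertex of $B(K,k+1)\setminus K$ is exposed, so
$D(B(K,k+1))\le D(K)+\eta<1-\beta$.
\end{proof}

\subsection{Phases}\label{sec:phases}

\begin{restated}{Proposition~\ref{prop:criterion}}\StmtCriterion\end{restated}

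\begin{proof}
Let $\beta$ be the midpoint of $(1-\lambda,\epsilon)$, so that $\gamma:=\lambda/(1-\beta)>1$. Take $N$ from Lemma~\ref{lem:forget} with
$u=4^kb$.

\emph{The prover.} The rounds are grouped into consecutive phases. In the first round $\tau$ of a phase, pick a vertex $x$ of largest
$D_\tau$-mass, and let $h_0,h_1,\dots$ be its functions from Definition~\ref{def:pers}. In round $t=\tau+n$ of the phase, let $K_t$ be the set
that Lemma~\ref{lem:forget} gives for $D=D_t$ and $U=B(\supp h_n,k)$. The lemma applies because $\supp D_t\subseteq B(o,kt)$ is finite and
$|U|\le4^kb$. Put
\[
s_t=p\ \text{ on }K_t,\qquad s_t=p/2\ \text{ on }B(K_t,1)\setminus K_t,\qquad s_t=0\ \text{ elsewhere}.
\]
The phase ends with its first round in which $|K_t|\le N$. The profile $s_t$ has knowledge $K_t$ and satisfies both conditions of
Definition~\ref{def:adm}.

\emph{Supports.} A kept proposal lies in $B(K_t,1)$, so it comes from a sample in $B(K_t,k+1)$. In every defined round we therefore have
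\begin{equation}\label{eq:supp}
|\supp D_{t+1}|\le4|K_t|\qquad\text{and}\qquad Z_t\le D_t(B(K_t,k+1)).
\end{equation}
By the first inequality and $D_0=\delta_o$, every phase starts with $|\supp D_\tau|\le4N$, and hence with
$D_\tau(h_0)\ge c\,D_\tau(x)\ge c/(4N)$. By the second inequality and Lemma~\ref{lem:forget}(b), $Z_t\le1-\beta$ in every round that does not
end its phase.

\emph{The potential.} Let $t=\tau+n$ belong to the phase, and let $y\in\supp h_n$. Then $s_t\equiv p$ on $B(y,k)$, so
$C_t(y,\cdot)=P_t(y,\cdot)$ and all proposals from $y$ are kept. Retaining only these $y$ in the following sum gives
\begin{equation}\label{eq:pot}
\sum_{y,z}D_t(y)\,C_t(y,z)\,\mathbf 1[s_t(z)\ge p/2]\,h_{n+1}(z)\ \ge\ \sum_{y\in\supp h_n}D_t(y)\,(P_th_{n+1})(y)\ \ge\ \lambda D_t(h_n).
\end{equation}
The left side is at most $Z_t$. So if $D_t(h_n)>0$, then round $t$ is defined, the left side equals $Z_tD_{t+1}(h_{n+1})$, and
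$D_{t+1}(h_{n+1})>0$. By induction every round is defined.

\emph{Length of a phase.} If $\tau+n$ belongs to the phase, then $Z_\tau,\dots,Z_{\tau+n-1}\le1-\beta$, and \eqref{eq:pot} gives
\[
1\ \ge\ D_{\tau+n}(h_n)\ \ge\ \gamma^nD_\tau(h_0)\ \ge\ \gamma^n\frac c{4N}.
\]
Thus $n\le m:=\log(4N/c)/\log\gamma$. By \eqref{eq:supp} and Lemma~\ref{lem:forget}(a), the size of the support grows by a factor of at most
$4N$ per round. Therefore $|K_{\tau+n}|\le N|\supp D_{\tau+n}|\le(4N)^{m+2}$ throughout every phase.
\end{proof}

\subsection{The cosine test function}\label{sec:cos}

\begin{lemma}[after \citealp{jiang2026}, Appendix~D.3]\label{lem:cos}
Let $L>3k$ and $\theta=\pi/(2(L-2k))$. For every $x\in V$ there is a function $h:V\to[0,1]$, supported on at most $3L$ vertices, such that
$h(x)\ge1/2$ and $Ph\ge\cos(k\theta)\,h$ for the flat kernel $P$ of every rule of $\mathcal P_0(k)$.
\end{lemma}

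\begin{proof}
Let $v$ be a branch vertex nearest to $x$, and put $h(y)=H(\dist(y,v))$, where
\[
H(r)=\begin{cases}1,&0\le r\le k,\\ \cos(\theta(r-k)),&k\le r\le L-k,\\ 0,&r\ge L-k.\end{cases}
\]
The function $H$ is nonincreasing, so $h(x)\ge H(L/2)=\cos(\pi/4)>1/2$. The support of $h$ has $1+3(L-k-1)\le3L$ vertices. Since
$k\theta<\pi/2$, we also have $H(r)\ge\cos(\theta(r-k))$ for all $r\in[0,L]$.

Fix $y$ and let $r=\dist(y,v)$. If $r\ge L-k$, then $h(y)=0$ and there is nothing to prove. If $r\le k$, every proposal from $y$ is within
distance $2k$ of $v$, so $(Ph)(y)\ge H(2k)=\cos(k\theta)\,h(y)$. If $k<r<L-k$, then $B(y,k)$ is a path centred at $y$ inside an arm at $v$.
Under constant labels its reflection is an automorphism of the view. So the proposal lies at distance $r+\xi$ from $v$, where $\xi$ is a
symmetric random variable with $|\xi|\le k$. As $\mathbb E\sin(\theta\xi)=0$,
\[
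(Ph)(y)\ \ge\ \mathbb E\cos(\theta(r-k+\xi))\ =\ h(y)\,\mathbb E\cos(\theta\xi)\ \ge\ \cos(k\theta)\,h(y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:cos}, with $h_n=h$ for all $n$, the curriculum is $\cos(k\theta)$-persistent with constants $b=3L$ and $c=1/2$.
Proposition~\ref{prop:criterion} gives the prover sequence and the bound $M$. If $L\ge10k$, then $L-2k\ge0.8L$, and
\[
1-\cos(k\theta)\ \le\ \frac{\pi^2k^2}{8(L-2k)^2}\ \le\ \frac{\pi^2}{5.12}\cdot\frac{k^2}{L^2}\ <\ \frac{2k^2}{L^2}.\qedhere
\]
\end{proof}

\section{Exact tolerances: proofs of \texorpdfstring{Theorems~\ref{thm:lrw} and~\ref{thm:nb} and Corollary~\ref{cor:sep}}{Theorems 2 and 3 and Corollary 4}}\label{app:exact}

\paragraph{Roadmap.} Nothing in this appendix is needed for Theorem~\ref{thm:main}. The two stalls come from
Proposition~\ref{prop:criterion}. The two growth bounds come from the counting argument of \citet{chenli2026}, in the $\ell^\infty$ form used
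by \citet{jiang2026}.

\begin{lemma}[Growth]\label{lem:growth}
Suppose that $C_t=P$ for all rounds and profiles, where $P(x,\cdot)$ is supported on $B(x,1)$. Every prover sequence that is admissible at
level $\epsilon$ satisfies $|K_t|\ge(1-\epsilon)^{t+1}/\max_yP^t(o,y)$.
\end{lemma}

\begin{proof}
By condition (i), every proposal from $K_t$ is kept, so $Z_t\ge1-\epsilon$. Induction in \eqref{eq:update} gives
$D_t(y)\le(1-\epsilon)^{-t}P^t(o,y)$. Sum over $y\in K_t$ and use condition (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nb}]
For $r\ge1$ we have $|S_r|=3\cdot2^{\lceil r/L\rceil-1}$, which lies between $\frac32\,2^{r/L}$ and $3\cdot2^{r/L}$. The law $O^t(o,\cdot)$ is
uniform on $S_t$, so Lemma~\ref{lem:growth} gives the bound on $|K_t|$ and $\ediv(\NB)\ge1-2^{-1/L}$.

For the stall, put $w_r=\frac13\,2^{-r/L}|S_r|\in[\frac13,1]$ for $r\ge0$. Given $x$, choose a ray $x=x_0,x_1,\dots$ in which each vertex is a
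child of the one before, and let $h_n=w_{|x_n|}\mathbf 1_{\{x_n\}}$. If $|x_n|=r$, then $O(x_n,x_{n+1})=|S_r|/|S_{r+1}|$, so
$Oh_{n+1}=2^{-1/L}h_n$. Thus $\NB$ is $2^{-1/L}$-persistent, and Proposition~\ref{prop:criterion} gives $\ebdd(\NB)\le1-2^{-1/L}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lrw}]
Let $P$ be the kernel of $\LRW$, and note that $\cos\alpha=2\sqrt2/3$.

\emph{Interpolation.} Let $0<\phi<\pi/(2L)$. Extend a function $g\ge0$ on the branch vertices to each arm $z_0,\dots,z_L$ by
\[
g(z_i)=\frac{g(z_0)\sin((L-i)\phi)+g(z_L)\sin(i\phi)}{\sin(L\phi)} .
\]
For a branch vertex $v$, let $\bar g(v)$ be the average of $g$ over the three branch vertices at distance $L$. The addition formula for the
sine gives $Pg=\cos^2(\phi/2)\,g$ at vertices of degree $2$, and
\begin{equation}\label{eq:interp}
(Pg)(v)=\cos^2(\phi/2)\,g(v)+\frac{\sin\phi}{2\sin(L\phi)}\big(\bar g(v)-\cos(L\phi)\,g(v)\big)
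\end{equation}
at branch vertices.

\emph{Growth.} Take $\phi=\alpha/L$ and $g(v)=2^{-|v|/(2L)}$. Then $\bar g\le\cos\alpha\cdot g$, with equality except at $o$, so
$Pg\le\cos^2(\phi/2)\,g$ by \eqref{eq:interp}. The extension is bounded and $g(o)=1$. By reversibility,
\[
P^t(o,y)=\tfrac13\deg(y)\,P^t(y,o)\ \le\ (P^tg)(y)\ \le\ \cos^{2t}(\phi/2)\,\sup g .
\]
Lemma~\ref{lem:growth} gives $\ediv(\LRW)\ge\sin^2(\alpha/(2L))$.

\emph{Stall.} Fix an integer $q\ge3$ and define $\phi$ by $\cos(L\phi)=\cos\alpha\cos(\pi/q)$. Choose a branch vertex $a$. At a branch vertex
$v$ with $\dist(v,a)=dL$, put $g(v)=2^{-d/2}\sin(\pi d/q)$ if $d\le q$, and $g(v)=0$ otherwise. For $0<d<q$,
\[
\bar g(v)=\tfrac{\sqrt2}3\,2^{-d/2}\Big(\sin\tfrac{\pi(d-1)}q+\sin\tfrac{\pi(d+1)}q\Big)=\cos(L\phi)\,g(v),
\]
and for all other $d$ we have $g(v)=0\le\bar g(v)$. Hence $Pg\ge\cos^2(\phi/2)\,g$. The extension has finite support and is positive on every
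arm whose ends have $d=1$ and $d=2$. Each vertex $x$ lies on such an arm for some $a$, and different choices of $a$ give functions that differ
by an automorphism of the tree. So $h_n=g/\max g$ shows that $\LRW$ is $\cos^2(\phi/2)$-persistent, and $\ebdd(\LRW)\le\sin^2(\phi/2)$. As
$q\to\infty$, $\phi$ tends to $\alpha/L$.

\emph{Numerical bounds.} By concavity, $\sin(\alpha/2)/L\le\sin(\alpha/(2L))\le\alpha/(2L)$. Moreover $\sin^2(\alpha/2)>0.0285>1/36$ and
$\alpha^2/4<0.0289<1/34$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
Concavity of $z\mapsto1-2^{-z}$ gives $1/(2L)\le\epsilon^*(\NB)\le(\ln2)/L$. The first claim follows from Theorem~\ref{thm:lrw} and
$36\ln2<25$. The second holds because the supremum lies between $\epsilon^*(\LRW)$ and $2k^2/L^2$. If $L>4k^2$, then $2k^2/L^2<1/(2L)$, and
Theorems~\ref{thm:main} and~\ref{thm:nb} apply at every level of the interval.
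\end{proof}

\end{document}
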